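# How Much Gradient History Must Be Stored? A Sharp Memory–Communication Trade-off for Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient compression for heterogeneous clients usually relies on stored history, one model-sized vector per client. This paper determines how much of that memory is needed. Suppose that $N$ clients each send $b$ bits per coordinate per round, and that the server keeps $\rho Nd$ bits between rounds, where $d$ is the dimension. The goal is to retain a fraction $\theta$ of the statistical efficiency of uncompressed training on strongly convex problems. Under arbitrary heterogeneity, the least rate is
$$b^*=\frac12\log\frac1{1-\theta}+\frac\theta2\log\Big(2+\frac\theta\rho\Big)$$
up to a doubly logarithmic term. As $\theta\to1$, the extra rate caused by finite memory is exactly $\frac12\log\frac1{1-4^{-\rho}}$. The converse allows any encoders and any use of the memory. It shows that linear speedup at a constant rate requires $\Omega(Nd)$ bits of state, and that a single shared side-information vector forces $\Omega(\log N)$ bits per coordinate. The matching scheme runs Wyner-Ziv coding backwards: the server stores only a bin index of each historical gradient, and the client decodes its own history from its current gradient.

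## I. Introduction

Training a large model across many devices requires exchanging high-dimensional gradients in every round. Quantization [2] reduces this load, but its error grows with the norm of the quantized vector. In federated learning the clients hold different data, so their gradients remain large even at the optimum.

The usual remedy is to compress relative to historical gradients. DIANA [3], EF21 [4] and SCALLION [5] keep a reference vector at every client. The Wyner-Ziv estimators of [7], which build on [6], use one side-information vector per client at the server. Both approaches store $Nd$ numbers. Liang, Zhong, Chen and Wu [1] instead let all clients share one historical aggregate in order to save memory. They analyzed homogeneous clients and left the heterogeneous case open. Later work compresses the local state [8], or removes it under a bound on heterogeneity [9].

It has not been clear whether the memory is an artifact of these algorithms. Lower bounds for communication-limited estimation and optimization [10]–[14] let the server remember everything. Memory lower bounds such as [15], [16] concern a single data stream. We therefore ask how the uplink rate depends on the amount of history that the system can store. To our knowledge, no such trade-off has been proved before. Our contributions are as follows.

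*1)* We give a scheme, `FedHSI`, that stores $\rho$ bits per client per coordinate, where $\rho$ may be far below one. Its leading error term is bounded independently of the heterogeneity.

*2)* We prove a converse for every $N$, every $d$ and every number of rounds. The state may be any function of the past, and it may mix information from different clients.

*3)* The two bounds match. They give the minimax risk up to a constant factor, the exact leading constant for small memory, and the exact price of memory at high efficiency.

Recovering a common vector from a short bin index is a standard idea in common randomness generation [17] and fuzzy extractors [18]. Our converse uses the van Trees inequality [19] as in [11], hybrid conditioning as in direct-sum proofs [20], the I-MMSE formula [21], and Courtade's strong entropy power inequality [22]. The main new steps are Lemmas 3 and 4.

## II. Problem Setting

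A server and $N$ clients solve
$$\min_{\omega\in\mathbb R^d}f(\omega)=\frac1N\sum_{j=1}^Nf_j(\omega),$$
whose minimizer is $\omega^*$. We write $|x|$ for the Euclidean norm and $\|x\|^2$ for the *average* of the squared coordinates of $x$. The symbol $\log$ has base two, and $\log^+=\max\{\log,0\}$.

A *$(b,\rho)$-protocol* runs for $R$ rounds from a fixed state $S_0$. Round $r$ has three steps.

1. The server sends each client any information computed from $S_{r-1}$, including a query point.
2. Each client obtains one stochastic gradient at its query point and returns at most $bd$ bits.
3. From $S_{r-1}$ and the messages, the server computes a state $S_r$ of at most $\rho Nd$ bits. Everything else is erased, at the clients as well.

The output $\hat\omega$ is computed from $S_R$. The round index, shared randomness and computation within a round are free. Remark 2 treats clients that have memory of their own.

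**Assumption 1.** The function $f$ is $1$-strongly convex and $\kappa$-smooth. For some $\zeta\ge1$, we have $\|\omega^*\|\le\zeta$ and $\|\nabla f_j(\omega)-\nabla f(\omega)\|\le\zeta$ for all $j$ and $\omega$.

**Assumption 2.** A stochastic gradient is $\tilde g_j=\nabla f_j(\omega)+\xi$. The noise is drawn afresh from a law depending only on $(j,\omega)$, and $\mathbb Ee^{x\cdot\xi}\le e^{|x|^2/2}$ for all $x$.

Unit curvature and unit noise are normalizations, so $\zeta$ is the ratio of heterogeneity to noise. The *risk* $\mathcal E$ of a protocol is the supremum of $\mathbb E\|\hat\omega-\omega^*\|^2$ under these assumptions. Without resource constraints, the optimal risk is $(1+o(1))/(NR)$ as $R\to\infty$. We say that risk $1/(\theta NR)$ has *efficiency* $\theta$. Linear speedup means that $\theta$ is bounded away from zero.

## III. Federated Aggregation With Hashed Side Information

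The scheme has a time-sharing parameter $\lambda\in(0,1]$ and an accuracy parameter $\epsilon\in(0,1/10)$. Put $\Xi=\max\{b,1/b,1/\rho,1/\lambda,1/\epsilon\}$. Throughout this section we assume
$$R\ge(Nd\kappa\zeta\Xi)^C,\qquad d\ge\Xi^C\log R,\tag{1}$$
where $C$ is a large absolute constant. The scheme handles $n=\lfloor\lambda d\rfloor$ coordinates at a time, with rates $b'=b/\lambda$ and $\rho'=\rho/\lambda$.

### A. Federated Averaging with Hashed Side Information (`FedHSI`)

Suppose that client $j$ subtracts an *anchor* $U_j$ from its gradient before quantizing. To undo this, the server needs only the average $\bar U$ of the anchors. The client needs $U_j$ itself, but its current gradient already locates $U_j$ approximately. It is therefore enough to store a short label that identifies $U_j$ among nearby candidates.

Training proceeds in epochs, during which the model is fixed. An epoch has one phase for each of the $d$ windows of $n$ cyclically consecutive coordinates. Within a phase, all gradients are restricted to its window. The quantizer $Q$ and the anchors are defined below, and $n_0,n_1,K$ are chosen in Appendix A.

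**Algorithm 1 (`FedHSI`).** Start from $\omega_0=0$. For $k=1,\dots,K$:

1. Clear an accumulator in $\mathbb R^d$. For each window, reset $\bar U$ and the labels, and perform two steps at the point $\omega_{k-1}$.
   - *Warm-up.* For $j=1,\dots,N$ in turn, client $j$ sends $Q(\tilde g_j)$ for $n_0$ rounds, and the server averages these vectors into $h_j$. The server selects an anchor $U_j$ near $h_j$, stores its label and adds $U_j/N$ to $\bar U$. It then erases $h_j$ and $U_j$.
   - *Aggregation.* For $n_1$ rounds, every client receives its label, recovers $U_j$ from its current gradient $\tilde g_j$, and sends $Q(\tilde g_j-U_j)$. The server adds $\bar U+\frac1N\sum_jQ(\tilde g_j-U_j)$ to the accumulator.
2. Let $\hat g_k$ be the accumulator divided by $nn_1$. Let $\omega_k$ be the projection of $\omega_{k-1}-\hat g_k/(k+\kappa)$ onto $\{\|\omega\|\le\zeta\}$.

The output is $\omega_K$.

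### B. Compression of the Residual

We use a standard random spherical code, drawn afresh for every message. Put $\epsilon_1=\epsilon\min\{1,b'\}$. Given $x\in\mathbb R^n$, let $s$ be the least positive multiple of $\epsilon$ with $s\ge\|x\|$. Append one coordinate to $x$ so that its Euclidean length becomes $s\sqrt n$.

The encoder sends $s$ and the index of the closest in angle of $\lfloor2^{(b'-\epsilon_1)n}\rfloor$ independent uniform unit vectors. Let $e$ be that vector, and let $\chi$ be the expected cosine of the angle. The decoder outputs the first $n$ coordinates of $s\sqrt n\,e/\chi$.

**Lemma 1.** *The message has at most $bd$ bits whenever $\|x\|\le R$. For every $x$, we have $\mathbb EQ(x)=x$, $\|Q(x)\|\le\Xi^{O(1)}(\|x\|+\epsilon)$, and*
$$\mathbb E\|Q(x)-x\|^2\le(1+O(\epsilon))\frac{(\|x\|+\epsilon)^2}{4^{b'}-1}.$$

### C. Storing the Side Information

Put
$$\epsilon_2=\epsilon\min\{1,\rho'\},\qquad a^2=\max\big\{\epsilon,\ (4^{\rho'-3\epsilon_2}-1)^{-1}\big\}.$$
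For each client and phase, the shared randomness provides a Poisson process in $\mathbb R^n$. Its intensity is such that a ball of $\|\cdot\|$-radius $a$ contains $2^{\epsilon_2n}$ points on average. Each point carries an independent uniform label of $\lfloor\rho'n\rfloor\le\rho d$ bits.

The anchor $U$ of a vector $h$ is the point nearest to $h$. Given the label of $U$ and a vector $x$, the client looks for the unique point with that label within distance $2^{\epsilon_2}\sqrt{1+a^2}$ of $x$.

**Lemma 2.** *Let $\|h-g\|\le\epsilon_2/20$, and let $\xi$ satisfy Assumption 2 and be independent of the labeled process. Except with probability $O(e^{-\Omega(\epsilon_2^2n)})$, we have $\|U-g\|\le a+\epsilon$ and the client recovers $U$ from $g+\xi$.*

Both lemmas are proved in Appendix A.

When heterogeneity is small, one may instead give every client the common anchor $\frac1N\sum_jh_j$, in the spirit of [1]. `FedHSI` does so when $1+\zeta^2<(1-4^{-\rho'})^{-1}$.

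## IV. Convergence Analysis

### A. Upper Bound

**Theorem 1.** *Under Assumptions 1 and 2 and condition (1), `FedHSI` has rate $b$, uses $\rho Nd+O(d\log R)$ bits of memory, and satisfies*
$$\mathcal E\le\frac{1+O(\epsilon)}{\lambda NR}\Big(1+\frac{v}{4^{b/\lambda}-1}\Big),\qquad v=\min\Big\{\frac1{1-4^{-\rho/\lambda}},\ 1+\zeta^2\Big\}.\tag{2}$$

*Proof.* See Appendix A. ∎

### B. Lower Bound

The next theorem is our main result. It does not require (1).

**Theorem 2.** *Let $N,d,R\ge1$ and $\kappa,\zeta\ge1$. For any $(b,\rho)$-protocol with risk $\mathcal E$, put*
$$\theta=\frac1{NR\,\mathcal E}-\frac{40}{R\zeta^2},\qquad\tilde\rho=\rho+\frac{30}{\zeta^2}.$$
*If $\theta>0$, then $\theta<1$ and*
$$b\ge\frac12\log\frac1{1-\theta}+\frac\theta2\log^+\frac{\theta}{2^{10}\tilde\rho},\tag{3}$$
$$2^{-b}\le\sqrt{(1-\theta)(1-4^{-\tilde\rho})}+(1-\theta).\tag{4}$$
*The same holds if message lengths vary over clients and rounds according to a fixed schedule with average $bd$.*

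*Proof.* See Appendix B. ∎

**Remark 1.** The hard instances are quadratics with Gaussian samples. A client with $\tau$ samples per round can be simulated from their mean and independent randomness. Local updates are therefore covered after dividing the noise variance by $\tau$.

**Remark 2.** A client with $\rho_cd$ bits of private memory could upload that memory in each round and receive it back in the next. Theorem 2 then applies with $b+\rho_c$ and $\rho+\rho_c$, and (3) gives
$$\rho+\rho_c\ge\min\big\{1,\ \theta\,2^{-10-2(b+1)/\theta}\big\}-30/\zeta^2.$$
Thus, under large heterogeneity, linear speedup at a constant rate requires $\Omega(Nd)$ bits of memory, wherever that memory is located.

### C. The Optimal Trade-off

For $\theta\in(0,1)$ and $\rho>0$, define $b^*(\theta,\rho)$ as the infimum of the rates $b$ with the following property. For all $\kappa,\zeta\ge1$ and $\epsilon>0$, there exist $N,d,R$ and a $(b,\rho+\epsilon)$-protocol with risk at most $(1+\epsilon)/(\theta NR)$.

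**Corollary 1.** *Put $\delta=1-\theta$, $\eta=1-4^{-\rho}$ and $L=\log(2+\theta/\rho)$. Then*
$$\sqrt{\delta\eta}\ \le\ 2^{-b^*}\ \le\ \sqrt{\delta\eta}+\delta,\tag{5}$$
$$-6\theta\ \le\ b^*-\frac12\log\frac1\delta-\frac\theta2L\ \le\ \theta\log L+3\theta.\tag{6}$$
*In particular, for fixed $\rho$ and fixed $\theta$ respectively,*
$$\lim_{\theta\to1}\Big(b^*-\frac12\log\frac1{1-\theta}\Big)=\frac12\log\frac1{1-4^{-\rho}},\qquad\lim_{\rho\to0}\frac{b^*}{\log(1/\rho)}=\frac\theta2.$$

The term $\frac12\log\frac1{1-\theta}$ is the rate needed with unlimited memory, as in the Gaussian CEO problem [10]. The first limit is therefore the price of finite memory. It takes the following values.

| Stored bits per client per coordinate | 2 | 1 | 0.5 | 0.1 | 0.01 |
|---|---|---|---|---|---|
| Extra uplink bits per coordinate | 0.05 | 0.21 | 0.50 | 1.47 | 3.09 |

For finite heterogeneity we obtain the minimax risk.

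**Corollary 2.** *Suppose that $b\ge1/\zeta$, that $\rho N\ge C\log R$, and that (1) holds with $\Xi=\max\{2,b,1/b,1/\rho\}$, for a sufficiently large absolute constant $C$. The least risk of a $(b,\rho)$-protocol is*
$$\Theta\left(\frac1{NR}\Big(1+\frac1b\log\big(2+\min\{b/\rho,\ \zeta^2\}\big)\Big)\right).$$

*Proof of Corollaries 1 and 2.* See Appendix C. ∎

**Remark 3.** Suppose that the server keeps only a few shared vectors, as in [1], so that $\rho=N^{-1+o(1)}$. If $\zeta\ge\sqrt N$, then any fixed efficiency $\theta$ requires $b\ge(\theta/2-o(1))\log N$. Theorem 1 attains this rate with $d$ and $R$ polynomial in $N$. An overhead of $\frac12\log N$ is familiar from lattice codes for sums [23]. Theorem 2 shows that no other use of so little memory avoids it.

## V. Conclusions and Future Works

We characterized the trade-off between stored gradient history and uplink rate in heterogeneous, strongly convex federated learning. Linear speedup at a constant rate requires memory proportional to $Nd$, but a few bits per entry give nearly all of its benefit.

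Some questions remain open. We have not determined $b^*$ exactly for fixed $\theta<1$ and $\rho>0$. The scheme uses random codebooks and a long horizon, so an efficient version with a short warm-up would be useful. We also do not treat several exchanges about the same sample within one round.

## Appendix A. Proof of Theorem 1

*Proof of Lemma 1.* Describing $s$ takes $O(\log(R/\epsilon))$ bits, which is less than $\epsilon_1n-1$ by (1). Rotational symmetry gives unbiasedness and $\mathbb E\|Q(x)-x\|^2\le s^2(\chi^{-2}-1)$.

On the unit sphere of $\mathbb R^{n+1}$, a cap of angle $\varphi\le\pi/2$ has probability at least $\sin^n\varphi/(2n+2)$, by comparison with its flat base. Taking $\sin\varphi=2^{-(b'-2\epsilon_1)}$ gives
$$\chi\ge\cos\varphi-2\exp\big(-2^{\epsilon_1n}/(4n+4)\big).$$
By (1), it follows that
$$\chi^{-2}-1\le(1+O(\epsilon))\tan^2\varphi\le\frac{1+O(\epsilon)}{4^{b'}-1}.$$
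In particular $1/\chi\le\Xi^{O(1)}$. ∎

*Proof of Lemma 2.* The event $\|U-h\|>a$ has probability $\exp(-2^{\epsilon_2n})$. Put $e_0=\epsilon_2/20$. Sub-Gaussian tail bounds [24] give
$$\|\xi\|^2\le1+e_0,\qquad (g-U)\cdot\xi/n\le e_0\|g-U\|,$$
except with probability $2e^{-\Omega(\epsilon_2^2n)}$. Outside these exceptional events,
$$\|g+\xi-U\|^2\le(a+2e_0)^2+1+e_0\le4^{\epsilon_2}(1+a^2),$$
so $U$ lies in the search ball.

Given $U$ and $\xi$, the other points form a Poisson process on the complement of a ball. The expected number of them that lie in the search ball and carry the label of $U$ is at most
$$2^{\epsilon_2n}\Big(\frac{4^{\epsilon_2}(1+a^2)}{a^2}\Big)^{n/2}2^{-\lfloor\rho'n\rfloor}\le2\cdot2^{-\epsilon_2n}.\qquad∎$$

*Parameters.* Along the iterates, $\|\nabla f_j\|=O(\kappa\zeta)$. By Lemma 1, each coordinate of $Q(\tilde g_j)$ is unbiased and sub-Gaussian with parameter $(d\kappa\zeta\Xi)^{O(1)}$. Since $\log R\le d$, some $n_0=(d\kappa\zeta\Xi)^{O(1)}$ ensures that $\|h_j-\nabla f_j\|\le\epsilon_2/20$ on the window, except with probability $R^{-10}$.

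Take $n_1=\lceil Nn_0/\epsilon\rceil$. An epoch then lasts $T=d(Nn_0+n_1)\le(1+\epsilon)dn_1$ rounds. Take $K=\lfloor R/T\rfloor$.

Besides the labels, the server stores $O(1)$ vectors. We round their coordinates to multiples of $R^{-10}$ and truncate them at $R^{10}$, which uses $O(d\log R)$ bits. Rounding perturbs each update by $O(R^{-8})$ and contributes $O(\zeta R^{-7})$ to the risk.

*An ideal run.* Consider a run in which the clients are told their anchors and nothing overflows. In this run, any failed warm-up estimate or anchor is replaced by the exact local gradient. By Lemma 2, condition (1) and a union bound, the real run agrees with the ideal run except with probability $R^{-3}$. This exception costs $O(\zeta^2R^{-3})$.

With hashed anchors, the ideal run satisfies
$$\mathbb E\|\tilde g_j-U_j\|^2\le1+(a+\epsilon)^2\le\frac{1+O(\epsilon)}{1-4^{-\rho'}}.$$
With the common anchor, the same quantity averaged over the windows is at most $(1+O(\epsilon))(1+\zeta^2)$.

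The sampling and quantization errors are martingale differences. Hence $\hat g_k$ is unbiased given $\omega_{k-1}$, and its mean squared error is at most
$$\sigma_*^2=\frac{1+O(\epsilon)}{Nnn_1}\Big(1+\frac v{4^{b'}-1}\Big)\le\frac{1+O(\epsilon)}{\lambda NT}\Big(1+\frac v{4^{b'}-1}\Big).$$

*Convergence.* A gradient step of size $\gamma\le1/\kappa$ contracts the distance to $\omega^*$ by the factor $1-\gamma$. The projection does not increase that distance. Thus $E_k=\mathbb E\|\omega_k-\omega^*\|^2$ satisfies
$$(k+\kappa)^2E_k\le(k+\kappa-1)^2E_{k-1}+\sigma_*^2.$$
Summing gives $E_K\le\sigma_*^2/K+\kappa^2\zeta^2/K^2$. By (1), we have $KT\ge(1-\epsilon)R$, and all error terms other than $\sigma_*^2/K$ are $O(\epsilon/(NR))$. This proves (2). ∎

## Appendix B. Proof of Theorem 2

In this appendix, information is measured in nats. For random vectors in $\mathbb R^d$, put $\langle A,B\rangle=\mathbb E[A\cdot B]/d$ and $\|A\|_2^2=\langle A,A\rangle$. For a standard Gaussian vector $G$ and any $V$, the maximum entropy bound gives
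$$\|\mathbb E[G|V]\|_2^2\le1-e^{-2I(G;V)/d}\le2I(G;V)/d.\tag{7}$$

We reduce the problem to one round, then to one client, and then solve the one-client problem.

### A. Reduction to One Round

Let $f_j(\omega)=\frac12|\omega-\mu_j|^2$. Draw all coordinates of $\mu=(\mu_1,\dots,\mu_N)$ independently from the density $\frac2\zeta\cos^2(\pi x/\zeta)$ on $[-\zeta/2,\zeta/2]$. This density has Fisher information $J=4\pi^2/\zeta^2$. Write $p$ for the density of $\mu_j$.

In round $r$, the stochastic gradient is $\omega-X_j^r$, where $X_j^r=\mu_j+G_j^r$ and the $G_j^r$ are independent standard Gaussian vectors. Both assumptions hold, and $\omega^*=\bar\mu=\frac1N\sum_j\mu_j$. Fix the randomness of the protocol so that its Bayes risk is at most $\mathcal E$.

The derivative of the joint log-density of $(\mu,X)$ under a common shift of all the $\mu_j$ is
$$\Lambda=\sum_j\nabla\ln p(\mu_j)+\sum_{r,j}G_j^r.$$
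Integration by parts in $\mu$, with $X$ fixed, gives $\langle\hat\omega-\bar\mu,\Lambda\rangle=1$.

Given $\mu$, prescribing $S_0,\dots,S_R$ imposes a separate condition on the noise of each round. Therefore
$$\mathbb E[\Lambda|\mu,S_0,\dots,S_R]=\sum_j\nabla\ln p(\mu_j)+\sum_r\psi_r,\qquad\psi_r=\mathbb E\Big[\sum_jG_j^r\,\Big|\,\mu,S_{r-1},S_r\Big].$$
The $\psi_r$ are martingale differences given $\mu$. Since $\hat\omega-\bar\mu$ is a function of $(\mu,S_R)$, the Cauchy–Schwarz inequality yields
$$1/\mathcal E\le NJ+\sum_r\|\psi_r\|_2^2.\tag{8}$$

### B. Reduction to One Client

Fix a round and drop its index. Write $A=S_{r-1}$ and $S=S_r$. The message $M_j$ is a function of $(A,X_j)$, and $S$ is a function of $A$ and $M=(M_1,\dots,M_N)$. The noise $G=(G_1,\dots,G_N)$ is independent of $(A,\mu)$. Define the *context* of client $j$ as
$$W_j=(A,\mu_{<j},M_{>j}).$$

The next lemma extracts from $\psi$ one orthogonal piece per client. Given the context and the new state, each piece is a function of $\mu_j$ minus a function of $M_j$.

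**Lemma 3.** *There are square-integrable vectors $F_j=F_j(W_j,S,\mu_j)$ and $D_j=D_j(W_j,S,M_j)$ such that $z_j=F_j-D_j$ satisfies*
$$\langle z_j,G_j\rangle=\langle\psi,G_j\rangle,\qquad\sum_j\|z_j\|_2^2\le\|\psi\|_2^2.$$

*Proof.* For $0\le j\le N$, let
$$\mathcal Q_j=\sigma(A,\mu_{\le j},M),\qquad\mathcal H_j=\sigma(A,\mu_{\le j},M_{>j}).$$
Let $\mathcal L_j$ be the space of square-integrable, $\mathcal Q_j$-measurable vectors that have zero mean given $\mathcal H_j$. The orthogonal projection of $\psi$ onto $\mathcal L_j$ is
$$P_j\psi=\mathbb E[\psi|\mathcal Q_j]-\mathbb E[\psi|\mathcal H_j].$$

A vector $\phi\in\mathcal L_{j-1}$ is determined by $\mathcal H_{j-1}$ and $G_{<j}$, and its integral over $G_{<j}$ is zero. Hence $\mathbb E[\phi|A,\mu,G_{\ge j}]=0$. This implies both $\mathcal L_{j-1}\subset\mathcal L_j$ and $\langle\phi,G_j\rangle=0$.

Set $F_j=P_j\psi$ and $D_j=P_{j-1}\psi$. The spaces are nested, so the $z_j$ are orthogonal and $\sum_j\|z_j\|_2^2\le\|\psi\|_2^2$.

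The vector $G_j$ is independent of $\mathcal H_j$. Moreover, $\mathbb E[G_j|A,\mu,M]=\mathbb E[G_j|A,\mu_j,M_j]$ is $\mathcal Q_j$-measurable, and $\psi$ is a function of $(A,\mu,M)$. Therefore
$$\langle z_j,G_j\rangle=\langle\mathbb E[\psi|\mathcal Q_j],G_j\rangle=\langle\psi,\mathbb E[G_j|A,\mu,M]\rangle=\langle\psi,G_j\rangle.$$

Finally, $\psi$ is a function of $(A,S,\mu)$, and $\mu_{>j}$ has the same conditional law given $\mathcal Q_j$ as given $\mathcal H_j$. Thus $P_j\psi$ is determined by $S$ and $\mathcal H_j$. Since $\mathcal H_j=\sigma(W_j,\mu_j)$ and $\mathcal H_{j-1}=\sigma(W_j,M_j)$, the vectors $F_j$ and $D_j$ have the required form. ∎

Define $\theta_j=\langle z_j,G_j\rangle^2/\|z_j\|_2^2$, with $\theta_j=0$ if $z_j=0$. Since $\|\psi\|_2^2=\sum_j\langle\psi,G_j\rangle$, Lemma 3 and the Cauchy–Schwarz inequality give
$$\|\psi\|_2^2\le\sum_j\theta_j.\tag{9}$$

We next divide the memory among the clients. Put
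$$u_j'=I(G_j;X_j,W_j)/d,\qquad u_j''=I(G_j;S|W_j,\mu_j)/d,\qquad u_j=u_j'+u_j''.$$
De Bruijn's identity gives $I(G_j;X_j)=h(X_j)-h(\mu_j)\le dJ/2$. The context $W_j$ is a function of $(A,\mu_{<j},X_{>j})$, and the pairs $(\mu_j,G_j)$ are independent. Hence
$$du_j'\le\frac{dJ}2+I(\mu_j;A|\mu_{<j},X_{\ge j})=\frac{dJ}2+I(\mu_j;A|\mu_{<j},X).$$
Similarly, $du_j''\le I(G_j;S|A,\mu,G_{>j})$. The chain rule and the Markov chain $A-\mu-X$ now give
$$d\sum_ju_j\le NdJ/2+I(\mu;A)+H(S|\mu).$$

Since $S_0$ is constant,
$$\sum_r\big(I(\mu;S_{r-1})+H(S_r|\mu)\big)\le\sum_rH(S_r)\le R\rho Nd\ln2.$$
The average $\bar u$ of the $u_j$ over all clients and rounds therefore satisfies
$$\bar u\le\rho\ln2+J/2\le\tilde\rho\ln2.\tag{10}$$

### C. The One-Client Inequalities

Fix $j$ and drop this index too. The variables have the following properties.

- The vector $G$ is standard Gaussian and independent of $(W,\mu)$, and $X=\mu+G$.
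- The message $M$ is a function of $(W,X)$. Let $\beta d$ be its length in nats.
- The state $S$ is conditionally independent of $(\mu,G)$ given $(W,M)$. Indeed, $S$ is determined by $(W,M)$ and the independent noise of the preceding clients.

**Lemma 4.** *With $\delta=1-\theta$, we have $\delta>0$ and*
$$\beta\ge\frac12\ln\frac1\delta+\frac\theta2\ln^+\frac{\theta}{16e^4u},\tag{11}$$
$$e^{-\beta}\le\sqrt{\delta(1-e^{-2u})}+\delta.\tag{12}$$

*Proof.* The case $\theta=0$ is trivial. Otherwise, multiply $F$ and $D$ by a common scalar so that $\|z\|_2^2=\langle z,G\rangle=\theta$. Then $\|G-z\|_2^2=\delta$, and so
$$h(G|W,S,M,\mu)\le\tfrac d2\ln(2\pi e\delta).\tag{13}$$
Since $I(G;W,S,M,\mu)\le\beta d$, we have $\delta>0$. Also $I(M;S|W)=I(\mu,G;S|W)\ge du''$, which gives
$$H(M|W,S)\le d(\beta-u'').\tag{14}$$
Let $Z$ be a standard Gaussian vector independent of everything else.

*Proof of (11).* We show that $D$ is uncertain at many scales, each of which contributes to its entropy. For $\gamma\ge0$, put
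$$Y=\sqrt\gamma D+Z,\qquad\hat D=\mathbb E[D|W,S,Y],\qquad m(\gamma)=\|D-\hat D\|_2^2.$$
Given $(W,S,\mu)$, observing $Y$ is equivalent to observing $-\sqrt\gamma z+Z$. The Gaussian capacity bound gives
$$I(G;W,S,Y,\mu)\le d(u''+\gamma\theta/2).\tag{15}$$
On the other hand, $I(G;W,S,Y,X)=du'$ by conditional independence.

Now write
$$\theta=\langle F-\hat D,G\rangle-\langle D-\hat D,G\rangle.$$
The vector $F-\hat D$ is a function of $(W,S,Y,\mu)$ and has norm at most $\sqrt\theta+\sqrt m$. The vector $D-\hat D$ is a function of $(W,S,Y,X)$ and has norm $\sqrt m$. Applying (7) to both terms gives
$$\theta\le(\sqrt\theta+\sqrt m)\sqrt{2u''+\gamma\theta}+\sqrt{2u'm}\le(\sqrt\theta+\sqrt m)\big(\sqrt{\gamma\theta}+2\sqrt u\big).$$
Put $y_0=2\sqrt{u/\theta}$, which is positive because $du\ge I(G;X)>0$, and put $y=\sqrt\gamma+y_0$. The last display says that $\sqrt{m/\theta}\ge1/y-1$. For $y\le1$, it follows that
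$$m(\gamma)-\theta\ge\theta\,(y^{-2}-2y^{-1}).\tag{16}$$

The I-MMSE formula [21], applied conditionally on $(W,S)$, states that
$$I(M;Y|W,S)=I(D;Y|W,S)=\frac d2\int_0^\gamma m(\gamma')\,d\gamma'.$$
By (13) and (15),
$$H(M|W,S,Y)\ge I(G;M|W,S,Y,\mu)\ge d\Big(\frac12\ln\frac1\delta-u''-\frac{\gamma\theta}2\Big).$$
These two quantities sum to $H(M|W,S)$. Hence (14) gives, for every $\gamma\ge0$,
$$\beta\ge\frac12\ln\frac1\delta+\frac12\int_0^\gamma\big(m(\gamma')-\theta\big)\,d\gamma'.$$
Taking $\gamma=0$ proves (11) when its last term vanishes. Otherwise $y_0<1/2$, and we take $\gamma=(1/2-y_0)^2$. By (16), the integral term is at least
$$\theta\int_{y_0}^{1/2}(y-y_0)\Big(\frac1{y^2}-\frac2y\Big)dy\ge\theta\Big(\ln\frac1{2y_0}-2\Big)=\frac\theta2\ln\frac{\theta}{16e^4u}.$$

*Proof of (12).* Write $\mathsf N(\cdot)=e^{2h(\cdot)/d}/(2\pi e)$ for entropy power. Courtade's inequality [22] states the following. If $\mu$ has finite second moment, $G$ is an independent standard Gaussian vector, $X=\mu+G$, and $\mu-X-V$ is a Markov chain, then
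$$\mathsf N(X)\,e^{-2I(\mu;V)/d}\ge\mathsf N(\mu)\,e^{-2I(X;V)/d}+1.$$
It also holds with every entropy and mutual information conditioned on $W$, by convexity of $x\mapsto\ln(1+e^x)$. We have $\mathsf N(\mu|W)=e^{-2u'}\mathsf N(X|W)$ and $I(X;V|W)-I(\mu;V|W)=I(X;V|W,\mu)$. The conditional inequality therefore reads
$$\mathsf N(X|W,V)\big(e^{2I(X;V|W,\mu)/d}-e^{-2u'}\big)\ge1.\tag{17}$$

For $t>0$, put $X'=X+\sqrt tZ$ and $V=(S,X'+D)$. The required Markov condition holds given $W$. Since $X+D=(\mu+F)+(G-z)$, the Gaussian capacity bound gives
$$I(X;V|W,\mu)\le du''+\tfrac d2\ln(1+\delta/t).\tag{18}$$

The triple $(W,S,M)$ determines $D$. Hence
$$\begin{aligned}h(X|W,V)&\le H(M|W,S)+h(X|W,S,M,X')\\&\le H(M|W,S)+h(G|W,S,M,\mu)+I(X;\mu|W,S,M,X').\end{aligned}$$
By conditional independence, the last term is at most
$$I(X;\mu|W,X')=I(\mu;X|W)-I(\mu;X'|W)\le\tfrac d2\ln(1+t),$$
where we used $h(X'|W)\ge h(X|W)$. With (13) and (14), this gives
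$$\mathsf N(X|W,V)\le\delta(1+t)\,e^{2\beta-2u''}.$$
Substituting this bound and (18) into (17), we obtain
$$e^{-2\beta}\le\delta(1+t)\big(1-e^{-2u}+\delta/t\big).$$
The choice $t=\sqrt{\delta/(1-e^{-2u})}$ proves (12). ∎

### D. Averaging

Let $\bar\theta$ be the average of the $\theta_j$ over all clients and rounds. By (8) and (9),
$$\bar\theta\ge\frac1{NR\,\mathcal E}-\frac JR.$$
Since $J\le40/\zeta^2$, this is at least the $\theta$ of Theorem 2.

The right side of (11) is jointly convex in $(\theta,u)$. The right side of (12) is jointly concave in $(\delta,u)$, and $e^{-\beta}$ is convex. By Jensen's inequality, both bounds hold for $(b\ln2,\bar\theta,\bar u)$. Both become weaker when $\theta$ decreases or $u$ increases. Using (10) and $16e^4\ln2<2^{10}$ gives (3) and (4). ∎

## Appendix C. Proofs of the Corollaries

*Corollary 1.* The lower bounds on $b^*$ follow from Theorem 2 by letting $\zeta\to\infty$ and $\epsilon\to0$. For (6) we also use $\log^+(x/2^{10})\ge\log(2+x)-12$.

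For the upper bounds, take $d=N$ and $R=\lceil N^{3C}\rceil$ with $N$ large. Then (1) holds and $d\log R=o(Nd)$. For any $q>0$ with $\lambda=\theta(1+q)\le1$, Theorem 1 gives
$$b^*\le\frac\lambda2\log\Big(1+\frac1{q(1-4^{-\rho/\lambda})}\Big).$$
With $\lambda=1$, the right side is $\frac12\log\frac{\theta+\delta\eta}{\delta\eta}\le\frac12\log\frac1{\delta\eta}$. This completes (5).

For (6), take $q=\min\{\delta/\theta,1/L\}\le1$. Then $(1-4^{-\rho/\lambda})^{-1}\le1+\lambda/\rho\le2^{L+1}$, and so
$$b^*\le\frac\lambda2\Big(L+2+\log\frac1q\Big)\le\frac\theta2L+3\theta+\frac\lambda2\log\frac1q.$$
The last term is at most $\theta\log L$ if $q=1/L$, and at most $\frac12\log(1/\delta)$ otherwise. ∎

*Corollary 2.* Put $\ell=\log(2+\min\{b/\rho,\zeta^2\})$. Apply Theorem 1 with label memory $\rho/2$, a fixed $\epsilon$, and $\lambda=\min\{1,b/\ell\}$. The other half of the memory holds the registers. We have $b/\lambda\ge\ell$ and $v\le2^{\ell+1}$, so the risk is $O((1+\ell/b)/(NR))$.

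Conversely, (3) gives $\theta\le\min\{1,2b\}$. Put $x=b/\tilde\rho$. Either $\theta\le b/\sqrt x$, or (3) gives $\theta\log^+(\sqrt x/2^{10})\le2b$. Together these bounds imply $\theta=O(b/\log(2+x))$. Since $b\ge1/\zeta$, we have $x\ge\min\{b/\rho,\zeta\}/60$, and hence $\log(2+x)=\Omega(\ell)$. The correction $40/(R\zeta^2)$ is negligible by (1). Thus $1/(NR\,\mathcal E)=O(\min\{1,b/\ell\})$, which is the claimed lower bound. ∎
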